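# Rate-optimal common component estimation under heavy tails and adversarial anomalies in a factor model

Claude

*Autonomous unpublished manuscript*

## Public summary

- With a fixed number of pervasive factors and weakly dependent standardized errors, the rate $1/N+1/T$ for the common component survives when any fixed share below one half of the observations is replaced by an adversary.
- If only $n$ of the $T$ observations follow the model, and $n$ and a model constant are known, their average relative error can be kept of order $\min\{1,(T/n)(1/N+1/n)\}$.
- One-factor lower bounds show that both rates, and the share one half, are sharp.

**Abstract:** Zhu and Shu state that, in an elliptical factor model with $N$ assets and $T$ dates, the common component can be estimated with mean squared error $O_p(1/N+1/T)$. We show that this rate is attainable at each unaltered date even when an adversary who sees the sample replaces a share $\alpha<1/2$ of the observations, where the bound $\alpha$ is fixed and known. We assume a fixed, known number of pervasive factors with a nondegenerate limiting distribution and weakly dependent standardized errors. No moment condition is placed on the scale of the observations. The estimator runs in polynomial time. The best earlier bound that we know of for this model has an additional term $\alpha^2$, which we show to be unavoidable for the Kendall $\tau$ and spatial sign estimators. We also allow the anomalies to form a majority. If $n$ dates follow the model, and $n$ and a constant in the assumptions are known, the average relative error over these dates is of order at most $\min\{1,(T/n)(1/N+1/n)\}$. Lower bounds with one factor show that this rate is minimax under our assumptions, that $n/\sqrt T\to\infty$ is needed for consistency even with Gaussian data, and that no estimator is consistent at a prescribed date when $\alpha=1/2$.

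**Keywords:** adversarial contamination; common component; elliptical distribution; factor model; minimax rate

**2020 Mathematics Subject Classification:** 62H25; 62G35; 91G10

## 1 Introduction

Factor-based portfolio methods begin by splitting the vector of $N$ returns at date $t$ into a common and an idiosyncratic part,

$$y_t=x_t+\epsilon_t,\qquad x_t=Lf_t,\qquad t=1,\dots,T,\tag{1}$$

where $L$ is an $N\times m$ loading matrix and $f_t$ contains $m$ latent factors. The benchmark for estimating the common component $x_t$ is

$$\frac1N\|\hat x_t-x_t\|^2=O_p\Big(\frac1N+\frac1T\Big).\tag{2}$$

Principal components attain this rate under moment conditions [1].

Returns are heavy-tailed, and elliptical factor models were introduced to accommodate this [2, 3]. He et al. [3] proved (2) without moment conditions by using the spatial Kendall $\tau$ matrix. The main theorem of Zhu and Shu [4, Theorem 1] asserts (2), in the same model, for the Gini covariance matrix. Both papers require every observation to follow the model.

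Crises and recording errors produce observations that do not. Cen et al. [5] allow a share $\alpha$ of arbitrary anomalies, at dates independent of the clean data. For pervasive factors, their divide-and-conquer estimator has squared loading error $O_p(1/T+1/N^2+\alpha^2)$, and they prove (2) when there are no anomalies. Their anomaly term is compatible with (2) only if $\alpha=O(N^{-1/2}+T^{-1/2})$. For a fixed $\alpha>0$, their bound does not give consistency.

We remove this term. Our assumptions include the elliptical model of Ref. [4] with a positive radial variable, and they allow serial dependence. We prove three results.

1. With pervasive factors, (2) holds at each unaltered date for every fixed, known bound $\alpha<1/2$ on the share of anomalies. Their dates and values may depend on the whole sample. There is no restriction on $N/T$ (Theorem 1).
2. If only $n$ dates follow the model, and $n$ and a model constant are known, the average relative error over those dates is of order at most $\min\{1,(T/n)(1/N+1/n)\}$. The factors may be weak (Theorem 2).
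3. Neither rate, nor the share one half, can be improved, already for $m=1$ (Theorem 3).

A new estimator is needed. One anomaly destroys the Gini estimator, and the term $\alpha^2$ is real for the Kendall $\tau$ and spatial sign estimators. We also show that Theorem 1 of Ref. [4] does not hold as stated for the Gini estimator when the variance is infinite (Proposition 2).

Our tools come from robust statistics. Matrix depth [6] estimates an elliptical scatter matrix optimally under contamination, but it needs $T$ to exceed a multiple of $N$ and has no known polynomial-time algorithm. Closest to our first stage, Steinhardt et al. [7] compute a subspace of dimension $O(m)$ that approximates the clean data in spectral norm, under a resilience condition and with at most one third of outliers. The weight update we use is the subspace filter of Diakonikolas et al. [8], designed for mean estimation with a majority of outliers [9]. Our second stage is least median of squares [10] over elemental subsets [11]; reducing the dimension before such a search also appears in Ref. [12]. Lower bounds that overlay several admissible samples appear in Ref. [13]. To our knowledge, the guarantee at each date up to the share one half, and the matching bounds in $(N,T,n)$, are new.

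Section 2 describes the anomalies and the estimators. Section 3 states the upper and lower bounds. Section 4 examines the existing estimators, and Section 5 concludes. All proofs are in the Supporting information.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$th largest eigenvalue of a symmetric matrix is $\lambda_j(\cdot)$. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $P$ is the projector onto the column space of $L$. The matrix with columns $a_t$, $t\in H$, is $(a_t)_{t\in H}$. The constants $c,C>0$ do not depend on $N$, $T$ or $n$.

## 2 Methodology

### 2.1 Background on the factor model and anomalies

We separate a scale $\sigma_t>0$ from each date and write

$$f_t=\sigma_t\phi_t,\qquad \epsilon_t=\sigma_t\xi_t .\tag{3}$$

The elliptical model of Ref. [4] has this form. There $g_t=(\phi_t^\top,z_t^\top)^\top$ is standard normal in $\mathbb R^{m+N}$, $\xi_t=Az_t$, and $\sigma_t=\zeta_t/\|g_t\|$. We take the radial variable $\zeta_t$ to be positive.

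**Definition 1.** (Anomaly schemes)

*Scheme A.* A latent sample of size $T$ follows (1). The observations at a set $\mathcal A$ of at most $\alpha T$ dates are then replaced. Both $\mathcal A$ and the new values may depend on the latent sample.

*Scheme B.* The observations at a fixed, unknown set $\mathcal G$ of $n$ dates follow (1). The other $T-n$ observations are arbitrary and may depend on them.

From now on, $y_t$ denotes the observed vector.

### 2.2 Common component estimation

We remove the scales by passing to the spatial signs $u_t=y_t/\|y_t\|$, with $u_t=0$ if $y_t=0$. The estimation has two components.

**Component 1: An enlarged loading space.** Fix an integer $k\ge m$, a level $\Lambda\ge0$ and a mass $M\ge0$. For weights $w_t\in[0,1]$, let $\lambda_j$ and $v_j$ be the ordered eigenvalues and orthonormal eigenvectors of

$$S(w)=\sum_{t=1}^Tw_tu_tu_t^\top .$$

Start from $w_t=1$. While $\lambda_k>\Lambda$ and $\sum_tw_t>M$, compute

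$$h_t=\sum_{j=1}^k\frac{(v_j^\top u_t)^2}{\lambda_j},\qquad a=\min\Big\{\frac1{\max_{t:w_t>0}h_t},\ \frac{\sum_tw_t-M}{k}\Big\},\tag{4}$$

and replace each $w_t$ by $w_t(1-ah_t)$. Since $\sum_tw_th_t=k$, a step removes mass $ak$. Each step either sets a new weight to zero or brings the total mass to $M$, so there are at most $T$ steps.

Let $\mathcal V$ be the span of the final $v_1,\dots,v_k$. If $k>N$, set $\lambda_k=0$ and $\mathcal V=\mathbb R^N$.

**Component 2: Reduction to $m$ dimensions.** For each set $I$ of $m$ dates, choose an $m$-dimensional subspace $\mathcal U_I\subseteq\mathcal V$ containing $P_{\mathcal V}u_s$ for all $s\in I$. Let $D(I)$ be the $\lceil T/2\rceil$th smallest of the distances

$$\|(P_{\mathcal V}-P_{\mathcal U_I})u_t\|,\qquad t=1,\dots,T.\tag{5}$$

Let $\hat P=P_{\mathcal U_I}$ for a set $I$ that minimizes $D(I)$. Ties are broken by any fixed rule.

**Remark 1.** The first component does not try to separate true factors from factors created by the anomalies. It only finds a small space that nearly contains the true ones. Inside this space, the noise in a typical observation is already of the order allowed by (2). A good choice of $m$ observations therefore suffices in the second component.

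**Algorithm 1: Common component estimation.**

*Scheme A. Input: the data, $m$ and $\alpha<1/2$.*

1. Run Component 1 with $k=\lceil m/(1/2-\alpha)\rceil$, $\Lambda=0$ and $M=T/2$.
2. Run Component 2 and output $\hat x_t=\hat Py_t$.

*Scheme B. Input: the data, $m$, $n$ and the constant $K$ of Section 3.*

1. Run Component 1 with $k=\lceil4mT/n\rceil$, $\Lambda=8K^2(T/n+T/N)$ and $M=0$.
2. Output $\hat x_t=P_{\mathcal V}y_t$.

**Remark 2.** Component 1 uses at most $T+1$ eigendecompositions, and Component 2 examines at most $T^m$ subspaces. The running time is thus polynomial for fixed $m$. Under Scheme A, no noise level or tail index has to be supplied.

## 3 Theoretical analysis

Throughout, $m$ and $K\ge1$ are fixed and $\min\{N,T\}\to\infty$. The assumptions concern the observations that follow the model. Under Scheme B, they are imposed on $\mathcal G$ with $n$ in place of $T$, and $\min\{N,n\}\to\infty$.

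**Assumption 1.** Representation (3) holds with arbitrary random scales $\sigma_t>0$. The empirical distribution of $\phi_1,\dots,\phi_T$ converges weakly, in probability, to a fixed law $\mu$ that gives mass zero to every proper linear subspace of $\mathbb R^m$.

**Assumption 2.** The matrix $L$ is deterministic and $\lambda_1(L^\top L)\le KN$.

**Assumption 3.** For all $t$, $\mathbb E\xi_t\xi_t^\top\preceq KI_N$. Moreover, with $\Xi=(\xi_t)_{t\le T}$,

$$\max_t\mathbb P\big(\|\xi_t\|^2\notin[N/K,KN]\big)\to0,\qquad \mathbb P\big(\|\Xi\|^2>K(N+T)\big)\to0 .$$

Assumption 1 covers every stationary ergodic sequence $\phi_t$ with a fixed marginal density. The scales may be dependent on each other and on $(\phi_t,\xi_t)$. Assumption 2 allows weak factors.

Assumption 3 holds for $\Xi=AZR^{1/2}$, where $Z$ has independent standard normal entries, the eigenvalues of $AA^\top$ lie between two positive constants, and $R$ is a correlation matrix of bounded norm. This follows because $\|Z\|\le2(\sqrt N+\sqrt T)$ with probability tending to one [14, Section 7.3].

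Hence the assumptions of Ref. [4], with $\zeta_t>0$, imply ours. They also imply the additional conditions in Theorem 1 below.

We first bound the loading error.

**Proposition 1.** Consider Scheme A with a fixed $\alpha<1/2$, under Assumptions 1–3. There is a constant $C=C(m,K,\mu,\alpha)$ such that, with probability tending to one, for every choice of the anomalies,

$$\frac1N\|(I-\hat P)L\|^2\le C\Big(\frac1N+\frac1T\Big).$$

**Theorem 1.** Under the conditions of Proposition 1, suppose also that $\lambda_m(L^\top L)\ge N/K$. With probability tending to one, for every choice of the anomalies and all $t\notin\mathcal A$,

$$\|\hat x_t-x_t\|^2\le2\|P\epsilon_t\|^2+C\Big(\frac1N+\frac1T\Big)\|y_t\|^2 .$$

In particular, for any $t$ with $\sigma_t+\|f_t\|=O_p(1)$,

$$\frac1N\|\hat x_t-x_t\|^2\,\mathbb 1\{t\notin\mathcal A\}=O_p\Big(\frac1N+\frac1T\Big).$$

The case $\alpha=0$ gives the rate asserted in Ref. [4] and proved in Refs. [3, 5] for other estimators. Theorem 1 shows that a positive share of anomalies affects only the constant.

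When anomalies form a majority, they can imitate a second factor model, and the loading space is no longer identified. The common components can still be recovered at most dates. Define the average relative error

$$\mathcal R=\frac1n\sum_{t\in\mathcal G}\frac{\|\hat x_t-x_t\|^2}{N(\sigma_t^2+\|f_t\|^2)} .$$

**Theorem 2.** Consider Scheme B with any $T\ge n$, under Assumptions 1–3. There is a constant $C=C(m,K,\mu)$ such that, with probability tending to one, for every choice of the anomalies,

$$\mathcal R\le C\min\Big\{1,\ \frac Tn\Big(\frac1N+\frac1n\Big)\Big\}.$$

In the model of Ref. [4], $\sigma_t^2+\|f_t\|^2=O_p(1)$. If $n/T$ is bounded away from zero, Theorem 2 and Markov's inequality therefore give (2) at a date drawn uniformly from $\mathcal G$. This holds even if 99% of the observations are anomalous.

For the lower bounds, take $m=1$ and $\sigma_t=1$. By the *Gaussian model* we mean independent $f_t\sim\mathcal N(0,1)$ and $\epsilon_t\sim\mathcal N(0,I_N)$, with $N/2\le\|L\|^2\le2N$.

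**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every estimator and all large $N$ and $T$ (under Scheme B, all large $N$ and $n$), each inequality below holds with probability at least $c$ for some model and anomalies of the stated kind.

(i) In the Gaussian model without anomalies, at any prescribed date $t$,
$$N^{-1}\|\hat x_t-x_t\|^2\ge c(1/N+1/T).$$

(ii) In the Gaussian model under Scheme A with $\alpha=1/2$, at any prescribed date $t$ and with $t\notin\mathcal A$,
$$N^{-1}\|\hat x_t-x_t\|^2\ge c.$$

(iii) In the Gaussian model under Scheme B,
$$\mathcal R\ge c\min\{1,\ 1/N+T/n^2\}.$$

(iv) Under Scheme B, for models satisfying Assumptions 1–3 with $K=16$ and $\mu=\mathcal N(0,1)$,
$$\mathcal R\ge c\min\{1,\ (T/n)(1/N+1/n)\}.$$

Parts (i) and (ii) show that Theorem 1 is sharp in its rate and in its range of $\alpha$. Part (iv) shows that Theorem 2 gives the minimax rate. By part (iii), this rate is also minimax in the Gaussian model whenever $n=O(N)$ or $T=O(n)$. For example, if $T=O(N)$, consistent estimation is possible exactly when $n/\sqrt T\to\infty$.

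## 4 Comparison with existing estimators

Let $m=1$. The existing estimators have the form $\check x_t=\hat\ell\hat\ell^\top y_t$, where $\hat\ell$ is a leading unit eigenvector of one of the matrices

$$\sum_{s<s'}\frac{(y_s-y_{s'})(y_s-y_{s'})^\top}{\|y_s-y_{s'}\|},\qquad \sum_{s<s'}\frac{(y_s-y_{s'})(y_s-y_{s'})^\top}{\|y_s-y_{s'}\|^2},\qquad \sum_su_su_s^\top .$$

These are the Gini [4], Kendall $\tau$ [3] and spatial sign matrices. The last also gives the estimator of Ref. [5] when the block size is $m=1$.

**Proposition 2.** Let $m=1$ and $N,T\ge2$.

(i) For every latent sample and every nonempty set $\mathcal A$, there are anomalies on $\mathcal A$ such that
$$\|\check x_t-x_t\|^2\ge p^2\|x_t\|^2/18\qquad\text{for all }t\notin\mathcal A.$$
Here $p=1$ for the Gini estimator, and $p=|\mathcal A|/T$ for the other two.

(ii) Suppose that there are no anomalies and $\|L\|^2=N$. Let $(f_t,\epsilon_t^\top)^\top$ be i.i.d. multivariate $t$ vectors with identity scatter and $\theta\in(1,2)$ degrees of freedom. If $N$ grows fast enough with $T$, then for the Gini estimator,
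$$T^{2-2/\theta}N^{-1}\|\check x_t-x_t\|^2$$
is bounded away from zero in probability.

By part (i), none of the three estimators is consistent under a fixed positive share of anomalies. The model in part (ii) satisfies all the assumptions of Ref. [4], and $T^{2/\theta-2}$ is of larger order than $1/T$. Thus Theorem 1 of that paper needs a further tail condition.

## 5 Conclusions

Under Assumptions 1–3 with pervasive factors, any fixed share of adversarial anomalies below one half leaves the rate for the common component unchanged. Beyond one half, guarantees at a prescribed date are impossible, but the average error has the minimax rate in Theorem 2.

Several questions remain. We have not optimized the constants as $\alpha\uparrow1/2$. For Gaussian errors with $n\gg N$ and $T\gg n$, we do not know whether the factor $T/n$ in front of $1/N$ is needed. For the loading space alone and very few anomalies, the term $1/N^2$ in Refs. [3, 5] is smaller than our $1/N$, although this does not affect the rate for the common component. The covariance matrix and the portfolio weights under the same anomalies are left for future work.

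## Supporting information

### S1 Two lemmas

For a date that follows the model, put

$$r_t=\|L\phi_t+\xi_t\|,\qquad b_t=L\phi_t/r_t,\qquad e_t=\xi_t/r_t .$$

If the date is unaltered and $r_t>0$, then $u_t=b_t+e_t$.

**Lemma S1.** Let $n$ latent observations satisfy Assumptions 1–3. Fix $\gamma\in(0,1/2)$ and put $\nu=2K^2(1+n/N)$. There is a constant $c_\gamma>0$ such that, with probability tending to one, some set $H_0$ of at least $(1-\gamma)n$ dates has the following properties.

(a) We have $r_t>0$ on $H_0$ and $\|(e_t)_{t\in H_0}\|^2\le\nu$.

(b) For every matrix $\Theta$ with $N$ columns and all $w_t\in[0,1]$ with $\sum_{t\in H_0}w_t\ge2\gamma n$,

$$\|\Theta L\|^2\le\frac N{c_\gamma n}\sum_{t\in H_0}w_t\|\Theta b_t\|^2 .$$

**Proof.** Choose $B$ with $\mu(\|\phi\|\ge B)<\gamma/2$. For each unit vector $v\in\mathbb R^m$, choose $\beta_v>0$ with $\mu(|v^\top\phi|\le2\beta_v)<\gamma/2$.

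If $\|v'-v\|<\beta_v/B$, $\|\phi\|<B$ and $|v'^\top\phi|<\beta_v$, then $|v^\top\phi|\le2\beta_v$. Cover the unit sphere by finitely many of these neighborhoods, and let $\beta$ be the smallest of the corresponding $\beta_v$. Apply the portmanteau theorem to the finitely many closed sets involved. With probability tending to one,

$$\#\{t:\|\phi_t\|\ge B\}\le\frac{\gamma n}2,\qquad \sup_{\|v\|=1}\#\{t:|v^\top\phi_t|<\beta\}\le\gamma n .\tag{S1}$$

Let $H_0$ consist of the dates with

$$\|\phi_t\|<B,\qquad N/K\le\|\xi_t\|^2\le KN,\qquad \|P\xi_t\|^2\le N/(2K).$$

Since $\mathbb E\|P\xi_t\|^2\le mK$, Assumption 3 and Markov's inequality show that the last two conditions exclude $o_p(n)$ dates. Hence $|H_0|\ge(1-\gamma)n$ with probability tending to one. On $H_0$,

$$\frac N{2K}\le\|(I-P)\xi_t\|^2\le r_t^2\le KN(1+B)^2 .$$

The lower bound and $\|\Xi\|^2\le K(N+n)$ give (a).

For (b), let $v$ be a leading right singular vector of $\Theta L$. Then $\|\Theta L\phi_t\|\ge\|\Theta L\|\,|v^\top\phi_t|$. By (S1), the dates of $H_0$ with $|v^\top\phi_t|\ge\beta$ carry weight at least $\gamma n$. Thus (b) holds with $c_\gamma=\gamma\beta^2/\{K(1+B)^2\}$. ∎

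**Lemma S2.** Let $H$ be a set of dates on which $u_t=b_t+e_t$, where each $b_t$ lies in the column space of $L$ and $\|(e_t)_{t\in H}\|^2\le\nu$.

(a) In each step of Component 1, the fraction of the removed mass that comes from $H$ is at most $m/k+\nu/\lambda_k$, where $\lambda_k$ is the eigenvalue at the start of that step.

(b) At termination,
$$\sum_{t\in H}w_t\|(I-P_{\mathcal V})b_t\|^2\le m(\sqrt{\lambda_k}+\sqrt\nu)^2.$$

**Proof.** Let $U_H$, $B_H$ and $E_H$ have columns $\sqrt{w_t}u_t$, $\sqrt{w_t}b_t$ and $\sqrt{w_t}e_t$, $t\in H$. Then

$$U_HU_H^\top\preceq S(w),\qquad \operatorname{rank}B_H\le m,\qquad \|E_H\|^2\le\nu.$$

(a) Let $W$ be the $k\times N$ matrix with rows $v_j^\top/\sqrt{\lambda_j}$. Then $h_t=\|Wu_t\|^2$ and $WS(w)W^\top=I_k$, so $\|WU_H\|\le1$.

Let $\Pi$ project onto the row space of $B_H$. Since $U_H(I-\Pi)=E_H(I-\Pi)$,

$$\sum_{t\in H}w_th_t=\|WU_H\Pi\|_F^2+\|WE_H(I-\Pi)\|_F^2\le m+\frac{k\nu}{\lambda_k}.$$

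The step removes $a\sum_{t\in H}w_th_t$ from $H$ and $ak$ in total. This proves (a).

(b) We have $\|(I-P_{\mathcal V})U_H\|^2\le\lambda_k$. Hence $(I-P_{\mathcal V})B_H$ has spectral norm at most $\sqrt{\lambda_k}+\sqrt\nu$. Its rank is at most $m$, which gives the stated bound on its squared Frobenius norm. ∎

### S2 Proof of Proposition 1

Put $\delta=1/2-\alpha$ and $\gamma=\delta/8$. Work on the event of Lemma S1 with $n=T$, which depends only on the latent sample. Let $H=H_0\setminus\mathcal A$. At most $(\alpha+\gamma)T=(1/2-7\gamma)T$ dates lie outside $H$.

*Step 1: The final eigenvalue satisfies $\lambda_k\le2\nu/\delta$.* Suppose otherwise. Then the procedure stopped because it had removed mass $T/2$. The weights only decrease, so $\lambda_k>2\nu/\delta$ held at every step.

By Lemma S2(a) and $m/k\le\delta$, the mass removed from $H$ is at most $(3\delta/2)(T/2)=6\gamma T$. The mass removed from the other dates is at most $(1/2-7\gamma)T$. The total is less than $T/2$, a contradiction.

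*Step 2: The space $\mathcal V$ nearly contains the loadings.* The final mass is at least $T/2$, so $H$ retains mass at least $7\gamma T$. Lemmas S1(b) and S2(b) give

$$\|(I-P_{\mathcal V})L\|^2\le CN\nu/T .\tag{S2}$$

*Step 3: Some candidate has a small median.* Since $\dim\mathcal V\le k$, we have $\sum_{t\in H}\|P_{\mathcal V}e_t\|^2\le k\nu$. Put

$$\tau^2=\frac{k\nu}{\gamma T},\qquad H_1=\{t\in H:\|P_{\mathcal V}e_t\|\le\tau\}.$$

At most $(1/2-6\gamma)T$ dates lie outside $H_1$.

The vectors $P_{\mathcal V}b_t$, $t\in H_1$, span a space of dimension at most $m$. Among them, choose a basis of maximal volume, indexed by $I'\subseteq H_1$. By Cramer's rule, each $t\in H_1$ satisfies

$$P_{\mathcal V}b_t=\sum_{s\in I'}c_{ts}P_{\mathcal V}b_s,\qquad |c_{ts}|\le1.$$

Therefore

$$\Big\|P_{\mathcal V}u_t-\sum_{s\in I'}c_{ts}P_{\mathcal V}u_s\Big\|=\Big\|P_{\mathcal V}e_t-\sum_{s\in I'}c_{ts}P_{\mathcal V}e_s\Big\|\le(m+1)\tau .$$

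Since $|H_1|\ge\lceil T/2\rceil$, every set $I\supseteq I'$ of $m$ dates has $D(I)\le(m+1)\tau$.

*Step 4: The minimizer is accurate.* By Step 3, $\|(P_{\mathcal V}-\hat P)u_t\|\le(m+1)\tau$ for at least $T/2$ dates. At least $6\gamma T$ of these lie in $H_1$. Because $P_{\mathcal V}-\hat P$ projects onto a subspace of $\mathcal V$, these dates satisfy

$$\|(P_{\mathcal V}-\hat P)b_t\|\le(m+2)\tau .$$

Apply Lemma S1(b) with weight one on these dates and zero elsewhere. It gives

$$\|(P_{\mathcal V}-\hat P)L\|^2\le CN\tau^2\le C'N\nu/T.$$

Combine this with (S2) and use $N\nu/T=2K^2(1+N/T)$. ∎

### S3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The projectors $P$ and $\hat P$ both have rank $m$. By Proposition 1,

$$\|\hat P-P\|^2=\|(I-\hat P)P\|^2\le\frac{\|(I-\hat P)L\|^2}{\lambda_m(L^\top L)}\le C\Big(\frac1N+\frac1T\Big).$$

For $t\notin\mathcal A$, we have $\hat x_t-x_t=P\epsilon_t+(\hat P-P)y_t$. This proves the first assertion.

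Assumption 3 gives $\|P\xi_t\|^2=O_p(1)$ and $\|\xi_t\|^2=O_p(N)$. If $\sigma_t+\|f_t\|=O_p(1)$, then $\|P\epsilon_t\|^2=O_p(1)$ and, by Assumption 2, $\|x_t+\epsilon_t\|^2=O_p(N)$. The second assertion follows. ∎

**Proof of Theorem 2.** Apply Lemma S1 to $\mathcal G$ with $\gamma=1/8$, and take $H=H_0$. We also work on the event $\|\Xi\|^2\le K(N+n)$. The algorithm uses $\Lambda=4\nu T/n$ and $k\ge4mT/n$.

Every step starts with $\lambda_k>\Lambda$. By Lemma S2(a), at most a fraction $n/(2T)$ of the removed mass comes from $H$. The total removed mass is at most $T$, so $H$ retains mass at least

$$7n/8-n/2\ge2\gamma n .$$

The final mass is thus positive, and the procedure stops with $\lambda_k\le\Lambda$. Lemmas S1(b) and S2(b) give

$$\frac1N\|(I-P_{\mathcal V})L\|^2\le\frac{4m\Lambda}{c_\gamma n}\le C\,\frac Tn\Big(\frac1N+\frac1n\Big).$$

For $t\in\mathcal G$, the two terms in $\hat x_t-x_t=\sigma_tP_{\mathcal V}\xi_t-(I-P_{\mathcal V})Lf_t$ are orthogonal. Hence

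$$\mathcal R\le\frac{\|(I-P_{\mathcal V})L\|^2}N+\frac{\|P_{\mathcal V}\Xi\|_F^2}{nN}.$$

The last term is at most $\min\{k,N,n\}\,K(N+n)/(nN)$. Bounding the minimum by $k\le5mT/n$ gives the stated rate. Bounding it by $\min\{N,n\}$, and using $\|L\|^2\le KN$, gives $\mathcal R\le3K$. ∎

### S4 Proof of Theorem 3

We use the elementary fact that

$$0\le Z\le Z_0,\quad \mathbb EZ\ge pZ_0\quad\Longrightarrow\quad\mathbb P(Z\ge pZ_0/2)\ge p/2 .\tag{S3}$$

We may draw $L$ from $\mathcal N(0,I_N)$, and draw $\mathcal G$ independently of the latent sample. Indeed, $\|L\|^2\in[N/2,2N]$ with probability tending to one. A constant lower bound on the averaged probability therefore yields one for some fixed admissible $L$ and $\mathcal G$.

A standard normal variable $g$ satisfies $\mathbb P(1/2\le|g|\le1)>0.29$.

*Step 1: No anomalies.* Consider $n$ observations from the Gaussian model, with $L$ drawn as above.

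Given $L$ and the data, $x_t$ is normal along $L$ with variance $\|L\|^2/(1+\|L\|^2)$. When this variance is at least $1/2$, the density is at most $1/\sqrt\pi$. Thus

$$\mathbb P(\|\hat x_t-x_t\|\le0.01)\le0.012+o(1).$$

Given the factors and the data, $x_t$ is normal with covariance $f_t^2I_N/(1+\sum_sf_s^2)$. This is at least $I_N/(8n)$ when $|f_t|\ge1/2$ and $1+\sum_sf_s^2\le2n$.

Among balls of a given radius, a normal law gives the largest mass to the one centered at its mean [15]. On the event just described, the conditional probability that $\|\hat x_t-x_t\|^2\le N/(16n)$ is therefore at most $\mathbb P(\chi^2_N\le N/2)\to0$.

Consequently, for each $t$, with probability at least $1/4$,

$$|f_t|\le1\qquad\text{and}\qquad\|\hat x_t-x_t\|^2\ge c(1+N/n).$$

Taking $n=T$ proves (i).

Under Scheme B, set the anomalies to zero and apply (S3) to the number of such dates. This gives $\mathcal R\ge c(1/N+1/n)$ with probability bounded below. It proves (iii) and (iv) when $T<2n$, and it supplies the term $1/N$ in (iii) in general.

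*Step 2: An observation with two interpretations.* Let $L_i$, $L_j$ and $\eta$ be independent $\mathcal N(0,I_N)$ vectors, independent of $g\sim\mathcal N(0,1)$. When $|g|\le1$, put

$$y=g(L_i+L_j)+\sqrt{1-g^2}\,\eta .\tag{S4}$$

Given $g$ and $L_i$, the vector $y-gL_i$ is $\mathcal N(0,I_N)$. The same holds with $j$ in place of $i$. Thus $y$ follows the Gaussian model for either loading vector.

The event $\mathcal E=\{1/2\le|g|\le1,\ \|L_i-L_j\|^2\ge N\}$ has probability at least $1/4$ for large $N$. On it, the two common components are at distance at least $\sqrt N/2$.

To prove (ii), split the dates other than $t$ into sets $D_1$ and $D_2$ of size at most $T/2$. Fill $D_j$ with independent observations from the Gaussian model with loading $L_j$, for $j=1,2$. Choose the true index $i\in\{1,2\}$ by a fair coin. Define $y_t$ by (S4), using $L_1$ and $L_2$, if $|g|\le1$. Otherwise, put $y_t=gL_i+\eta$.

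Given $i$ and $L_i$, the observations on $D_i\cup\{t\}$ are i.i.d. from the model. The data therefore arise under Scheme A with $\mathcal A=D_{3-i}$, the latent values on $\mathcal A$ being drawn afresh.

On $\mathcal E$, the data do not depend on $i$. Hence $\|\hat x_t-x_t\|^2\ge N/16$ with probability at least $1/8$. This proves (ii).

*Step 3: Overlapping groups.* Let $T\ge2n$. Choose integers $2\le q\le T/n$ and $\kappa\ge1$ with $\kappa(q-1)\le n$. We generate $q$ groups of $n$ observations, where group $i$ has loading $L_i$.

For each pair $\{i,j\}$, reserve $\kappa$ *couples*, each consisting of one observation from group $i$ and one from group $j$. The two members of a couple share a factor $g\sim\mathcal N(0,1)$, drawn independently for each couple.

- If $|g|\le1$, both members equal one vector, specified in Steps 4 and 5.
- If $|g|>1$, they equal $gL_i$ and $gL_j$ plus independent standard normal errors.

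Unreserved observations have independent standard normal factors and errors. Add $T-qn$ zero vectors, and put all $T$ vectors in uniformly random order. Any one group can now serve as $\mathcal G$, with all the other vectors as anomalies.

Suppose that each couple has, with probability at least $1/4$, both $|g|\le1$ and $\|g(L_i-L_j)\|\ge d$. Call a reserved observation a *failure* if its factor satisfies $|g|\le1$ and its estimation error is at least $d/2$.

On the event above, exchanging the positions of the two members leaves the data unchanged and preserves the law of the ordering. At either position, the estimate is at distance at least $d/2$ from at least one of the two common components. That position is equally likely to belong to either group. So each couple contributes at least $1/4$ to the expected number of failures.

There are $\kappa q(q-1)/2$ couples. Some group therefore has at least $\kappa(q-1)/8$ expected failures among its $\kappa(q-1)$ reserved observations. Each failure adds at least $d^2/(8nN)$ to $\mathcal R$. By (S3), with this group as $\mathcal G$,

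$$\mathbb P\Big(\mathcal R\ge\frac{\kappa(q-1)d^2}{128\,nN}\Big)\ge\frac1{16}.\tag{S5}$$

*Step 4: Proof of (iii).* Take $q=\min\{\lfloor T/n\rfloor,n\}$ and $\kappa=1$. Draw the $L_i$ independently from $\mathcal N(0,I_N)$, and use (S4) with a new $\eta$ for each couple.

Within group $i$, each $L_j$ with $j\ne i$ is used at most once. Given $L_i$ and the factors, the errors of that group are therefore i.i.d. $\mathcal N(0,I_N)$. So the group follows the Gaussian model exactly.

With $d^2=N/4$, (S5) gives

$$\mathcal R\ge c(q-1)/n\ge c'\min\{1,T/n^2\}$$

with probability at least $1/16$. Together with Step 1, this proves (iii). It also proves (iv) when $n<N$, because then $T/(nN)\le T/n^2$.

*Step 5: Proof of (iv) when $n\ge N$.* Take $q=\min\{\lfloor T/n\rfloor,N\}$ and $\kappa=\lfloor n/(q-1)\rfloor$. Then $\kappa(q-1)\ge n/2$ and $\kappa q\le2n$.

Let $\iota_1,\dots,\iota_N$ be the coordinate vectors and $\mathbf 1$ the vector of ones. Put $L_i=\mathbf 1+\sqrt q\,\iota_i$, so that $N\le\|L_i\|^2\le4N$. For a couple with $|g|\le1$, use

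$$y=g(\mathbf 1+\sqrt q\,\iota_i+\sqrt q\,\iota_j)+\eta,\qquad\eta\sim\mathcal N(0,I_N).$$

In group $i$, the factors are i.i.d. standard normal. Each error is an independent standard normal vector, plus the term $\sqrt q\,g\iota_j$ at the reserved observations with $|g|\le1$.

The matrix of these extra terms has rows with disjoint supports, so its squared norm is at most $\kappa q\le2n$. Thus, with probability tending to one,

$$\|\Xi\|^2\le\big\{\sqrt{2n}+2(\sqrt N+\sqrt n)\big\}^2\le16(N+n).$$

Also $\|\xi_t\|^2\in[N/2,3N]$ with probability tending to one, uniformly in $t$. The order within the group is uniform, so

$$\mathbb E\xi_t\xi_t^\top\preceq(1+\kappa q/n)I_N\preceq3I_N.$$

Assumptions 1–3 therefore hold with $K=16$.

We may take $d^2=q/2$. Then (S5) gives

$$\mathcal R\ge\frac q{512N}\ge c\min\Big\{1,\frac T{nN}\Big\}$$

with probability at least $1/16$. Since $n\ge N$, this proves (iv). ∎

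### S5 Proof of Proposition 2

We may assume $L\ne0$. Put $\ell=L/\|L\|$ and $Q=I-\ell\ell^\top$. Let $\Gamma$ be the matrix used by the estimator, and let $\vartheta$ be the angle between $\hat\ell$ and $\ell$. Applying $Q$ to $\Gamma\hat\ell=\lambda_1(\Gamma)\hat\ell$ gives

$$(\ell^\top\hat\ell)\,Q\Gamma\ell=\{\lambda_1(\Gamma)I-Q\Gamma Q\}Q\hat\ell .$$

The matrix in braces has norm at most $\operatorname{tr}\Gamma$. Set $\rho=\|Q\Gamma\ell\|/\operatorname{tr}\Gamma\le1$. Then $\rho|\cos\vartheta|\le|\sin\vartheta|$, so $\sin^2\vartheta\ge\rho^2/2$. Since $\check x_t$ is a multiple of $\hat\ell$,

$$\|\check x_t-x_t\|^2\ge\rho^2\|x_t\|^2/2 .\tag{S6}$$

(i) Take a unit vector $\ell'\perp\ell$ and put $v_\pm=(\ell\pm\ell')/\sqrt2$. Use the anomalies $jBv_\pm$, $j=1,\dots,|\mathcal A|$, with a common sign. As $B\to\infty$,

$$\Gamma/\operatorname{tr}\Gamma\to\Gamma_0+p'v_\pm v_\pm^\top ,$$

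where $\Gamma_0$ and $p'$ do not depend on the sign.

For the Gini matrix, $p'=1$. For the other two, $p'\ge|\mathcal A|/T$, because at least this fraction of the summands involve an anomaly and each summand has trace at most one.

Now $Qv_\pm v_\pm^\top\ell=\pm\ell'/2$. For one of the two signs, the limit of $\rho$ is therefore at least $p'/2$. For large $B$ we have $\rho\ge p/3$, and (S6) applies.

(ii) Write $f_s=\sigma_s\phi_s$ and $\epsilon_s=\sigma_sz_s$, where $\sigma_s^2$ is distributed as $\theta/\chi_\theta^2$ and $(\phi_s,z_s)$ is independent of it and standard normal. Put

$$d_{ss'}=\{(f_s-f_{s'})^2+\sigma_s^2+\sigma_{s'}^2\}^{1/2},\qquad \psi_s=\sum_{s'\ne s}\frac{f_s-f_{s'}}{d_{ss'}} .$$

For the Gini matrix,

$$Q\Gamma\ell=\sum_sQ\epsilon_s\sum_{s'\ne s}\frac{\ell^\top(y_s-y_{s'})}{\|y_s-y_{s'}\|}.$$

For fixed $T$, the law of large numbers shows that, in probability as $N\to\infty$,

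$$\rho\to\rho_T=\frac{(\sum_s\sigma_s^2\psi_s^2)^{1/2}}{\sum_{s<s'}d_{ss'}} .$$

If $N$ grows fast enough with $T$, then $\rho\ge\rho_T/2$ with probability tending to one.

Since $\theta>1$, the denominator of $\rho_T$ is at most $T\sum_s(|f_s|+\sigma_s)=O_p(T^2)$.

Let $s^*$ maximize $\sigma_s$. The tail of $\sigma_s$ has index $\theta$, so $\sigma_{s^*}/T^{1/\theta}$ is bounded away from zero in probability. Also, $\phi_{s^*}$ is standard normal. For all but $o_p(T)$ dates $s'$, the ratio $(|f_{s'}|+\sigma_{s'})/\sigma_{s^*}$ is at most $T^{-1/(2\theta)}$. Every summand of $\psi_{s^*}$ is bounded by one in absolute value, so

$$\psi_{s^*}/T=\phi_{s^*}/(1+\phi_{s^*}^2)^{1/2}+o_p(1).$$

Thus $T^{1-1/\theta}\rho_T$ is bounded away from zero in probability. The claim follows from (S6) and $\|x_t\|^2=Nf_t^2$. ∎
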